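# Optimal sparsifiers for generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F(x)=f_1(\langle a_1,x\rangle)+\dots+f_m(\langle a_m,x\rangle)$ on $\mathbb R^n$, where each $\sqrt{f_i}$ is auto-Lipschitz and lower homogeneous, and let $\kappa=s_{\max}/s_{\min}$. Jambulapati, Lee, Liu and Sidford showed that $F$ has a $(1\pm\varepsilon)$-approximation on $\{s_{\min}\le F\le s_{\max}\}$ using $O\big(\frac n{\varepsilon^2}\log\frac{n\kappa}{\varepsilon}\cdot\log^3(\frac n\varepsilon\log 2\kappa)\big)$ reweighted terms. We prove, under the same hypotheses, that $O\big(\frac n{\varepsilon^2}\log\frac{n\kappa}\varepsilon\big)$ terms suffice. We also prove a matching lower bound for $n\ge\varepsilon^{-3}$ and every $\kappa\ge1$. It holds already for weighted Huber losses. In particular, unlike for $\ell_p$ losses, a factor $\log n$ is necessary even on a single level set of $F$.

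## 1 Introduction

Fitting a generalized linear model amounts to minimizing a sum
$$F(x)=\sum_{i=1}^m f_i(\langle a_i,x\rangle),\qquad x\in\mathbb R^n,$$
with vectors $a_i\in\mathbb R^n$ and loss functions $f_i:\mathbb R\to\mathbb R_+$. Labels can be absorbed into one extra coordinate. If $m$ is large, one would like to keep only a few of the terms. Given $0<s_{\min}\le s_{\max}$, call $w\in\mathbb R_+^m$ an *$\varepsilon$-sparsifier on $[s_{\min},s_{\max}]$* if
$$\Big|F(x)-\sum_{i=1}^m w_if_i(\langle a_i,x\rangle)\Big|\le\varepsilon F(x)\qquad\text{whenever } s_{\min}\le F(x)\le s_{\max}.$$
Its *size* is the number of nonzero weights. Throughout, $\kappa:=s_{\max}/s_{\min}$.

For the homogeneous losses $|z|^p$, size $O_p(n/\varepsilon^2)$ is now known for $p=2$ [BSS12], $p=1$ [RR26] and $1<p<2$ [DK26a]. Size linear in $n$ is also known for $0<p<1$ [DK26b]. Less is known about losses whose behavior changes with the scale, such as the Huber loss. After a bound of $\tilde O(n^{4-2\sqrt2}/\varepsilon^2)$ for that loss [MMWY22], Jambulapati, Lee, Liu and Sidford [JLLS24] obtained near-linear size for a large class containing all these examples. Their bound carries four logarithmic factors, and as far as we know it has not been improved in this generality. We show that three of the factors can be removed and that the fourth cannot.

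### 1.1 Hypotheses and results

Fix $L\ge1$ and $c,\theta>0$. Call $f:\mathbb R\to\mathbb R_+$ *admissible* if $h=\sqrt f$ satisfies the two hypotheses of [JLLS24]:

- **(P1)** $|h(z)-h(z')|\le L\,h(z-z')$ for all $z,z'$ (auto-Lipschitz).
- **(P2)** $h(\lambda z)\ge c\lambda^\theta h(z)$ for all $z$ and $\lambda\ge1$ (lower homogeneous).

Positive multiples of an admissible loss are admissible with the same constants. For admissible losses, [JLLS24, Theorem 1.1] gives sparsifiers of size
$$O_{L,c,\theta}\Big(\frac n{\varepsilon^2}\,\log\frac{n\kappa}\varepsilon\,(\log S)^3\Big),\qquad S=\frac n\varepsilon\log(2\kappa).$$
Our main theorem is proved in Section 3.4.

**Theorem 1.1.** *Let $f_1,\dots,f_m$ be admissible, $a_1,\dots,a_m\in\mathbb R^n$, $0<\varepsilon<\frac12$ and $0<s_{\min}\le s_{\max}$. Then $F$ has an $\varepsilon$-sparsifier on $[s_{\min},s_{\max}]$ of size*
$$O_{L,c,\theta}\Big(\frac n{\varepsilon^2}\log\frac{n\kappa}\varepsilon\Big).$$

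The Huber loss is $\operatorname{hub}(z)=z^2/2$ for $|z|\le1$ and $|z|-\frac12$ otherwise. It is even and convex, and its square root is concave on $\mathbb R_+$. Hence $z\mapsto\lambda\operatorname{hub}(z/r)$ is admissible with $L=c=1$ and $\theta=\frac12$ for all $\lambda,r>0$. We call these *weighted Huber losses*.

**Theorem 1.2.** *Let $0<\varepsilon\le\frac1{24}$, $n\ge\varepsilon^{-2}$ and $0<s_{\min}\le s_{\max}$. There is a sum $F$ of weighted Huber losses on $\mathbb R^n$ for which every $\varepsilon$-sparsifier on $[s_{\min},s_{\max}]$ has size*
$$\Omega\Big(\frac n{\varepsilon^2}\log(2\varepsilon^2n\kappa)\Big).$$

If $n\ge\varepsilon^{-3}$, then $\varepsilon^2n\ge(n/\varepsilon)^{1/4}$, so the two bounds agree up to a constant factor.

### 1.2 Discussion of the bounds

It is suggested in [JLLS24] that some dependence on $\kappa$ is unavoidable, and [MMWY22] gives superlinear lower bounds on total sensitivity. Theorem 1.2 determines the dependence on $\kappa$. It also forces a factor $\log n$ when $\kappa=1$, although the sensitivities at a single scale sum to $O(n)$ [JLLS24]. The reason is that a fixed value of $F$ can be concentrated on a few coordinates or spread over all of them. One level set therefore probes the losses at about $\log n$ scales.

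Theorem 1.1 is an existence theorem. The larger sparsifiers of [JLLS24] can be computed in nearly input-sparsity time, and we do not give a polynomial-time construction of optimal size.

### 1.3 Random sums and multiscale decomposition

As in [RR26], we delete terms by repeated partial coloring. The required volume estimate will follow from a bound on the Gaussian width of the set of averaged loss vectors
$$\Big(\int f_i(\langle a_i,x\rangle)\,d\nu(x)\Big)_{i\le m}$$
that lie in $[0,1]^m$. The difficulty is that a measure $\nu$ has far more than $n$ degrees of freedom.

**Random sums.** Sample points from $\nu$ at rate $t$ and add them with random phases. The result $Y_t$ is a single vector, which can be described to its natural precision with $O(n)$ bits. We split each loss into smooth pieces, one for each of $K\approx\log(m\kappa)$ rates, and recover the integral of each piece from the vectors $Y_t$ by a telescoping sum. The $Y_t$ resemble the buckets of frequency-moment sketches [IW05], and the telescoping is that of multilevel Monte Carlo [Gil15]. If the variances of the pieces are summable, the width is $O(\sqrt{mnK})$, as required.

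**Quadratic ranges.** Summability can fail over long ranges of $t$ in which $\langle a_i,Y_t\rangle$ grows like $\sqrt t$. There we treat a whole block of pieces at once, using a much lower rate. A perceptron-style encoding shows that the large values of $Y_t$ are cheap to describe at most magnitudes. Averaging over the choice of rate then gains just enough to sum over all block lengths. Energy telescoping of this kind is familiar from chaining on ellipsoids [Tal14], and a related form appears in [DK26b].

### 1.4 Preliminaries

Constants in $\lesssim$, $\asymp$ and $C$ depend only on $L,c,\theta$. We may assume $\theta\le1$. We identify $\mathbb C$ with $\mathbb R^2$, write $|\cdot|$ for Euclidean norms and $g\cdot X$ for the real inner product, and extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors.

A *gauge* is a nondecreasing $H:\mathbb R_+\to\mathbb R_+$ with $H(r)/r$ nonincreasing. Gauges are subadditive. Put $V(r):=\min(r^2,r^\theta)$. Gauges and $V$ are applied to complex numbers through the modulus. Fix a smooth radial $\chi:\mathbb C\to[0,1]$ equal to $0$ on $|z|\le1$ and to $1$ on $|z|\ge2$.

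#### 1.4.1 Fernique's functional

Random variables take finitely many values unless they are built from Gaussians, and $\operatorname{Ent}$ denotes Shannon entropy. For a random vector $X$ in $\mathbb R^d$, let
$$\mathsf w(X):=\sup\mathbb E[g\cdot X],$$
where the supremum is over all couplings of $X$ with a standard Gaussian $g$. This functional goes back to Fernique [Fer75]; see also [vH25].

We use two known inequalities.

- *Sudakov–Fernique with means* (see [Cha05]). If two Gaussian vectors have equal means and the increments of the first have smaller variances, then the first has the smaller expected maximum.
- *Talagrand's inequality* [Tal96]. A law of relative entropy $\eta$ with respect to the standard Gaussian can be mapped onto it with mean squared displacement at most $2\eta$.

**Lemma 1.3.**

(a) *$\mathsf w$ is a seminorm, $\mathsf w(X)\le\sqrt{d\,\mathbb E|X|^2}$, and $\mathsf w(\mathbb E[X\mid Z])\le\mathsf w(X)$.*

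(b) *If $|X(o)-X(o')|\le|W(o)-W(o')|$ for all outcomes $o,o'$, then $\mathsf w(X)\le\mathsf w(W)$.*

(c) *Let $\mathsf w(X\mid Z)$ denote the functional of the conditional law. Then*
$$\mathsf w(X)\le\sqrt{2\operatorname{Ent}(Z)\,\mathbb E|X|^2}+\mathbb E\,\mathsf w(X\mid Z).$$
*The last term vanishes if $X$ is a function of $Z$.*

*Proof.* Part (a) follows from Cauchy–Schwarz and by extending couplings conditionally independently. For (b), Kantorovich duality gives
$$\mathsf w(X)=\inf_\psi\Big\{\mathbb E\psi+\mathbb E\max_o\big(g\cdot X(o)-\psi(o)\big)\Big\},$$
and Sudakov–Fernique applies for each $\psi$. For (c), apply Talagrand's inequality to the law of $g$ given $Z$. This produces a standard Gaussian $g'$ independent of $Z$ with $\mathbb E|g-g'|^2\le2I(g;Z)\le2\operatorname{Ent}(Z)$. Now write $g=(g-g')+g'$. ∎

#### 1.4.2 Volume and partial coloring

Sudakov's inequality states that $T\subseteq\mathbb R^m$ is covered by $\exp(CW^2/r^2)$ Euclidean balls of radius $r$, where $W=\mathbb E\sup_{t\in T}g\cdot t$. The Bourgain–Milman inequality [BM87] states that
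$$\operatorname{vol}(Q)\operatorname{vol}(Q^\circ)\ge C^{-m}\operatorname{vol}(B_1^m)$$
for every symmetric convex body $Q\subseteq\mathbb R^m$. Here $Q^\circ$ is the polar body and $B_1^m$ is the $\ell_1$ ball.

**Theorem 1.4** ([RR23], as stated in [RR26, Theorem 7]). *For every $c_0>0$ there is $C_0$ with the following property. If $\mathcal K\subseteq[-1,1]^m$ is a symmetric convex body of volume at least $c_0^m$, then some $\xi\in C_0\mathcal K\cap[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$.*

#### 1.4.3 Smoothing the losses

Admissible losses need not be even, so our random phases will be cube roots of unity rather than signs. Call $\phi:\mathbb C\to\mathbb R$ *invariant* if $\phi(\omega z)=\phi(z)$ whenever $\omega^3=1$.

**Lemma 1.5.** *Every admissible $f$ has an invariant extension to $\mathbb C$ and a gauge $H$ such that $f\asymp H^2$ and $H(\lambda r)\gtrsim\lambda^\theta H(r)$ for $\lambda\ge1$. For every $\rho>0$ there is a smooth invariant $f^\rho\ge0$, vanishing on $|z|\le\rho$, with*
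$$f^\rho\lesssim H^2,\qquad|f-f^\rho|\lesssim H(\rho)H,\qquad|\nabla^sf^\rho|\lesssim\rho^{-s}H(\rho)H\quad(1\le s\le4).$$

*Proof.* By (P2), $h(0)=0$. Then (P1) gives $h(-z)\le Lh(z)$ and $h(kz)\le kLh(z)$ for integers $k\ge1$. With (P2), it follows that $h(\lambda z)\lesssim\lambda h(z)$ for $\lambda\ge1$. So
$$H(r):=\sup_{s>0}\min(1,r/s)\,h(s)$$
is a gauge with $H(r)\asymp h(\pm r)$. Extend $f$ by
$$f(r\cos\vartheta,r\sin\vartheta):=\tfrac{1+\cos3\vartheta}2f(r)+\tfrac{1-\cos3\vartheta}2f(-r).$$
We claim that
$$|f(z)-f(z')|\lesssim H(z-z')\,H(|z|+|z'|).\tag{1.1}$$
Say $r=|z|\ge|z'|$. The change of modulus is covered by (P1). The angle between $z$ and $z'$ is $O(|z-z'|/r)$, so the change of angle costs $O(H(r)^2|z-z'|/r)\lesssim H(r)H(z-z')$. This proves (1.1).

Set $f^\rho(z):=\chi(z/\rho)\,(f*\eta_\rho)(z)$, where $\eta_\rho$ is a standard radial mollifier supported in $|z|\le\rho$. Its derivatives have integral zero, so (1.1) gives
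$$|\nabla^s(f*\eta_\rho)(z)|\lesssim\rho^{-s}H(\rho)H(z)\qquad(|z|\ge\rho,\ 1\le s\le4).$$
Likewise $|f-f*\eta_\rho|\lesssim H(\rho)H$ on $|z|\ge\rho$. The cutoff matters only where $|z|\le2\rho$, and there $H^2\lesssim H(\rho)H$. ∎

## 2 Entropy bounds for a single random vector

**Definition 2.1.** A *linear family* is a finite family of random variables $y_i=\langle a_i',Y\rangle$, with $a_i'\in\mathbb R^n$ and $Y$ random in $\mathbb C^n$. It has *range* $D\ge1$ if $\mathbb EV(y_i/D)\le8/D^2$ for all $i$.

Thus each $y_i$ has bounded variance up to magnitude $D$ and may have heavy tails beyond it. We write $\Theta(y)$ for the vector $(\Theta_i(y_i))_i$. This section proves a basic chaining bound (Lemma 2.4) and the following estimate for quadratic ranges.

**Theorem 2.2.** *Let $y$ be a linear family of range $D$. There are numbers $\gamma_k\ge0$, depending only on $y$, with $\sum_k\gamma_k\lesssim1$ and the following property.*

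*Let $b\ge1$, $j\ge8b$ and $J=j+2b$ be integers with $J\le4^b$ and $4^J\le D$. Let $e_i$ be gauges, and let $\Theta_i:\mathbb C\to\mathbb R$ be smooth functions that vanish on $|z|\le2^j$ and satisfy $|\nabla\Theta_i|\le e_i$ and $|\Theta_i|\le2^{j+b}e_i$. Put $u_i=e_i(1)$, $\Gamma=\sum_{k=j-3}^J\gamma_k$, and*
$$\mathsf E=\sum_i\big(u_i^2+\mathbb Ee_i(y_i)^2\big),\qquad\mathsf P=\sum_iu_i^2\,\mathbb E|y_i|^2\mathbf 1\{2^{j-4}\le|y_i|\le2^{J+6}\}.$$
*Then*
$$\mathsf w(\Theta(y))\lesssim\sqrt{n\mathsf E}+\sqrt{n(1+j\Gamma)\mathsf P}.$$

### 2.1 Rounding and chaining

**Lemma 2.3.** *A linear family of range $D$ can be written as $y_i=\langle v_i,Y^\circ+Y^*\rangle$, where $v_i\in\mathbb R^{2n}$, $|v_i|\le1$, the vectors $Y^\circ,Y^*$ are functions of $y$, and*
$$\mathbb E|Y^\circ|^2\lesssim n,\qquad\operatorname{Ent}(Y^*)\lesssim n/D.$$
*For $0<\delta\le D$, obtain $Y^\delta$ by rounding each real coordinate of $Y^\circ$, independently and without bias, to a neighboring multiple of $\delta$. Then $\operatorname{Ent}(Y^\delta,Y^*)\lesssim n/\sqrt\delta$.*

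*Proof.* We first choose a volumetric spanner, by the exchange argument of [BMV23]. Work in the span of the $a_i'$. Choose a multiset $S$ of $2n$ indices maximizing $\det M$, where $M=\sum_{s\in S}a_s'a_s'^\top$, and put $\tau_i=\langle a_i',M^{-1}a_i'\rangle$. Some $s\in S$ has $\tau_s\le\frac12$. Exchanging $s$ for $i$ multiplies the determinant by at least $(1-\tau_s)(1+\tau_i)$, so $\tau_i\le1$. The vector $v_i=(\langle a_s',M^{-1}a_i'\rangle)_{s\in S}$ satisfies $|v_i|^2=\tau_i$ and $y_i=\langle v_i,(y_s)_{s\in S}\rangle$.

Next, a random $\zeta\in\mathbb Z^2$ satisfies
$$\mathbb E|\zeta|^\theta\le p\quad\Longrightarrow\quad\operatorname{Ent}(\zeta)\lesssim\sqrt p.\tag{2.1}$$
For $p\le\frac12$, bound the entropy by the cross-entropy against the law with mass $1-p$ at $0$ and mass proportional to $p|\zeta|^{-3}$ elsewhere. This gives $O(p\log(1/p))$. For $p>\frac12$, the law proportional to $(1+|\zeta|)^{-3}$ gives $O(\log(2+p))$.

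Let $Y_s^*$ be a point of $D\mathbb Z^2$ nearest to $y_s$, and let $Y_s^\circ=y_s-Y_s^*$. Then
$$|Y_s^\circ|^2\le D^2V(y_s/D),\qquad|Y_s^*/D|^\theta\lesssim V(y_s/D).$$
Also $\mathbb E|Y_s^\delta/\delta|^\theta\le\mathbb E|Y_s^\delta/\delta|\lesssim1/\delta$. Apply (2.1) to each coordinate and use subadditivity of entropy. ∎

Put $y_i^\delta:=\langle v_i,Y^\delta+Y^*\rangle$. By Hoeffding's inequality, $(y_i^\delta-y_i)/\delta$ is $O(1)$-subgaussian given $y$.

**Lemma 2.4.** *Let $y$ have range $D$ and let $1\le\delta_0\le D$. Suppose that each $\Theta_i$ is a function of at most two members of $y$. Suppose also that, for $\delta\le\delta_0$ and $s\ge0$, moving these members by at most $\delta s$ changes $\Theta_i$ by at most $(\delta/\delta_0)(1+s)^5M_i$, where $M_i$ is a function of $y$. Then*
$$\mathsf w\big(\Theta(y)-\Theta(y^{\delta_0})\big)\lesssim\delta_0^{-1/4}\Big(n\sum_i\mathbb EM_i^2\Big)^{1/2}.$$
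*If also $|\Theta_i|\le M_i$ at $y$, the same bound holds for $\mathsf w(\Theta(y))$.*

*Proof.* Let $\delta_k=2^{-k}\delta_0$. The increment $\Theta(y^{\delta_{k+1}})-\Theta(y^{\delta_k})$ has entropy $O(n/\sqrt{\delta_k})$ and second moment $O(4^{-k}\sum_i\mathbb EM_i^2)$. Apply Lemma 1.3(c) and sum over $k$. The remainder tends to zero by Lemma 1.3(a). Under the last hypothesis, $\Theta(y^{\delta_0})$ obeys the same bounds as the first increment. ∎

### 2.2 Greedy encoding

For the rest of this section, $z_i:=y_i^1$ denotes the family rounded at $\delta=1$. Note that $\mathbb E|Y^1|^2\lesssim n$.

**Lemma 2.5.** *For $1\le k\le\log_4D$ there are functions $Z_k$ of $(Y^1,Y^*)$, and functions $\hat z_{ik}$ of $Z_k$, with the following properties.*

1. *Each $Z_k$ determines $Y^*$ and all $Z_{k'}$ with $k'>k$.*
2. *The numbers $\gamma_k:=4^k\operatorname{Ent}(Z_k)/(nk)$ satisfy $\sum_k\gamma_k\lesssim1$.*
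3. *The errors $r_{ik}=z_i-\hat z_{ik}$ satisfy*
$$\mathbb E|r_{ik}|^4\mathbf 1\{|r_{ik}|>2^k\}\lesssim16^{-k}.\tag{2.2}$$

*Proof.* Start with the residual $R=Y^1$, and run one phase for each $k$, in decreasing order. Phase $k$ repeats the following step as long as there are $i$ and an integer $l\ge k$ with
$$p:=\mathbb P\big(|\langle v_i,R\rangle|>2^l\big)>2^{-8l}.$$
Fix such a pair. This choice depends only on the law of $R$. On the displayed event, choose a fourth root of unity $\iota$ with $\operatorname{Re}(\bar\iota\langle v_i,R\rangle)\ge2^l/\sqrt2$. Off the event, put $\iota=0$. Record $\iota$ and replace $R$ by $R-\iota2^lv_i$.

When $\iota\ne0$, the step lowers $|R|^2$ by at least $(\sqrt2-1)4^l$. In particular $R$ stays bounded, so only finitely many $l$ occur and the phase terminates. The symbol $\iota$ has entropy at most $p\log(4e/p)\lesssim pl$. Since $l4^{-l}\le k4^{-k}$, this is $O(k4^{-k})$ times the decrease in $\mathbb E|R|^2$.

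Let $Z_k$ consist of $Y^*$ and all symbols recorded by the end of phase $k$. Let $r_{ik}=\langle v_i,R\rangle$ at that time. Then $z_i-r_{ik}$ is a function of $Z_k$, and the stopping rule gives (2.2). If $\Delta_k$ is the decrease of $\mathbb E|R|^2$ during phase $k$, then
$$\operatorname{Ent}(Z_k)\lesssim\frac nD+\sum_{k'\ge k}k'4^{-k'}\Delta_{k'},\qquad\sum_k\Delta_k\lesssim n.$$
The bound on $\sum_k\gamma_k$ follows from $\sum_{k\le k'}4^k/k\lesssim4^{k'}/k'$. ∎

### 2.3 Linearization

*Proof of Theorem 2.2.* Take the $\gamma_k$ from Lemma 2.5. By Lemma 2.4 with $\delta_0=1$ and $M_i=e_i(1+|y_i|)$, replacing $y$ by $z$ costs $O(\sqrt{n\mathsf E})$. Since $z_i-y_i$ is subgaussian given $y$,
$$\sum_i\mathbb Ee_i(z_i)^2\lesssim\mathsf E,\qquad\sum_iu_i^2\,\mathbb E|z_i|^2\mathbf 1\{2^{j-3}\le|z_i|\le2^{J+5}\}\lesssim\mathsf P+4^{-j}\mathsf E.\tag{2.3}$$
For the second bound, distinguish whether $|z_i-y_i|\le|z_i|/2$.

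Call a random vector *negligible* if it is a function of $(Y^1,Y^*)$ with second moment $O(\mathsf E)$. Such a vector has $\mathsf w\lesssim\sqrt{n\mathsf E}$ by Lemma 1.3(c).

The hypotheses imply $|\Theta_i(z)|\le u_i|z|^2$. Decompose $\Theta_i=\Theta_i^{\rm top}+\sum_{k=j-3}^{J-1}\Theta_{ik}$, where
$$\Theta_i^{\rm top}(z)=\Theta_i(z)\chi(z/2^{J+2}),\qquad\Theta_{ik}(z)=\Theta_i(z)\big(\chi(z/2^{k+2})-\chi(z/2^{k+3})\big).$$

**The top part.** We have $|\nabla\Theta_i^{\rm top}|\lesssim e_i$. Abbreviate $\hat z_i=\hat z_{iJ}$ and $r_i=r_{iJ}$. Let $\tilde z_i$ be the projection of $z_i$ onto the disc of radius $2|\hat z_i|$ about $0$, and put
$$X_i=\Theta_i^{\rm top}(\tilde z_i)\mathbf 1\{|\hat z_i|\ge2^{J+1}\},\qquad\lambda_i=e_i(2\hat z_i)\mathbf 1\{|\hat z_i|\ge2^{J+1}\}.$$
If $X_i\ne\Theta_i^{\rm top}(z_i)$, then $|z_i|\ge2^{J+2}$ and $|r_i|\ge|z_i|/2$. So the difference is negligible by (2.2). Similarly
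$$\lambda_i\lesssim e_i(z_i)+u_i|r_i|\mathbf 1\{|r_i|>2^J\},$$
so $\sum_i\mathbb E\lambda_i^2\lesssim\mathsf E$.

Given $Z_J$, the vector $Y^*$ is fixed and $X_i$ is an $O(\lambda_i)$-Lipschitz function of $z_i$. Compare $X$ with $(\lambda_i\langle v_i,Y^1\rangle)_i$ by Lemma 1.3(b). Cauchy–Schwarz gives
$$\mathsf w(X\mid Z_J)\lesssim\Big(\sum_i\lambda_i^2\Big)^{1/2}\,\mathbb E\big[|Y^1|^2\mid Z_J\big]^{1/2},$$
which has expectation $O(\sqrt{n\mathsf E})$. Moreover,
$$\operatorname{Ent}(Z_J)\,\mathbb E|X|^2\lesssim nJ4^{-J}\cdot4^{j+b}\mathsf E\le n\mathsf E.$$
Thus $\mathsf w(X)\lesssim\sqrt{n\mathsf E}$ by Lemma 1.3(c).

**The middle part.** The function $\Theta_{ik}$ is $O(u_i2^k)$-Lipschitz and is supported in $2^{k+2}\le|z|\le2^{k+4}$. Let $\mathcal E_{ik}$ be the event $2^{k+1}\le|\hat z_{ik}|\le2^{k+5}$, and now put
$$\lambda_{ik}=u_i2^k\mathbf 1_{\mathcal E_{ik}},\qquad X_{ik}=\Theta_{ik}(z_i)\mathbf 1_{\mathcal E_{ik}},\qquad X_i=\sum_kX_{ik}.$$
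We have $X_{ik}=\Theta_{ik}(z_i)$ unless $|r_{ik}|>2^k$. By (2.2), $X$ differs negligibly from the middle part. On $\mathcal E_{ik}$, either $|r_{ik}|>2^k$ or $2^k\le|z_i|\le2^{k+6}$. Hence (2.2) and (2.3) give
$$\sum_ks_k\lesssim\mathsf P+4^{-j}\mathsf E,\qquad\text{where }s_k:=\sum_i\mathbb E\lambda_{ik}^2\big(1+4^{-k}|z_i|^2\big).\tag{2.4}$$

Take orthonormal vectors $\mathbf e_Z$ indexed by the possible values of the $Z_k$. Define $W=(W_k)_k$ by
$$W_k=\mathbf e_{Z_k}\otimes(\lambda_{ik}z_i)_i.$$
Consider two outcomes, the second marked by primes.

- If $Z_k=Z_k'$, then $|X_{ik}-X_{ik}'|\lesssim\lambda_{ik}|z_i-z_i'|$.
- Otherwise $W_k\perp W_k'$ and $|X_{ik}-X'_{ik}|\lesssim\lambda_{ik}|z_i|+\lambda'_{ik}|z_i'|$.

For each $i$ and each outcome, at most two of the $X_{ik}$ are nonzero. Therefore $|X-X'|\lesssim|W-W'|$, and $\mathsf w(X)\lesssim\mathsf w(W)$ by Lemma 1.3(b).

Couple $W$ with a standard Gaussian $g=(g_k)_k$, and write $\mathcal F_k=\sigma(Z_k,(g_{k'})_{k'>k})$. Apply Talagrand's inequality to the law of $g_k$ given $\mathcal F_k$. We get a vector $\tilde g_k$, determined by $g_k$ and $\mathcal F_k$, which is standard Gaussian given $\mathcal F_k$. Since the blocks of $g$ are independent,
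$$\mathbb E|g_k-\tilde g_k|^2\le2I\big(g_k;Z_k\mid(g_{k'})_{k'>k}\big)\le2\operatorname{Ent}(Z_k).$$
As $\mathbb E|W_k|^2\le4^ks_k$, it follows that
$$\sum_k\mathbb E(g_k-\tilde g_k)\cdot W_k\le\sum_k\sqrt{2nk\gamma_ks_k}\le\Big(2nJ\Gamma\sum_ks_k\Big)^{1/2}.$$

Next, $\tilde g_k\cdot W_k=\operatorname{Re}\langle N_k,Y^1+Y^*\rangle$, where $N_k=\sum_i\overline{\tilde g_{k,Z_k,i}}\,\lambda_{ik}v_i$. We have $\mathbb E[N_k\mid\mathcal F_k]=0$ and $\mathbb E|N_k|^2\le2s_k$. Both $Y^*$ and the $N_{k'}$ with $k'>k$ are $\mathcal F_k$-measurable. So $Y^*$ contributes nothing in expectation, and the $N_k$ are orthogonal in $L^2$. Consequently
$$\sum_k\mathbb E\,\tilde g_k\cdot W_k\lesssim\Big(n\sum_ks_k\Big)^{1/2}.$$
Combine the last two estimates with (2.4), using $J\le2j$ and $j\Gamma4^{-j}\lesssim1$. ∎

## 3 Gaussian width bounds

The main estimate of the paper is the following.

**Theorem 3.1.** *Let $f_1,\dots,f_m$ be admissible and $\alpha,\beta>0$. Let $\mathcal M$ be the set of finitely supported nonnegative measures $\nu$ on $\mathbb R^n$, of mass at most $\alpha$, such that for every $i$,*
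$$\int f_i(\langle a_i,x\rangle)\,d\nu\le1\qquad\text{and}\qquad f_i(\langle a_i,x\rangle)\le\beta\ \text{ on }\operatorname{supp}\nu.$$
*Then*
$$\mathbb E\sup_{\nu\in\mathcal M}\sum_{i=1}^mg_i\int f_i(\langle a_i,x\rangle)\,d\nu\lesssim\sqrt{mn\log(2m+\alpha\beta)}.$$

Multiplying the losses and dividing the measures by $m\alpha$ preserves the product $\alpha\beta$, so we may assume $\alpha=1/m$. Let $K\ge1$ be the least power of two with $4^K\ge m\beta$. Then $K\lesssim\log(2m+\alpha\beta)$.

It suffices to treat finite subsets of $\mathcal M$. So let $\nu$ be a random element of $\mathcal M$ with finitely many values. Let $\nu_i$ be its image under $x\mapsto\langle a_i,x\rangle$, and put $\bar\nu_i=\mathbb E\nu_i$. We must show that
$$\mathsf w\Big(\big(\textstyle\int f_i\,d\nu_i\big)_i\Big)\lesssim\sqrt{mnK}.$$
Discard every $i$ for which $f_i=0$ or $\bar\nu_i(\mathbb R\setminus\{0\})=0$. With the gauges $H_i$ of Lemma 1.5, every value of $\nu$ satisfies
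$$\int H_i^2\,d\nu_i\lesssim1.\tag{3.1}$$
We drop the index $i$ when it is fixed.

### 3.1 Random sums and their scales

Put $t_0=4^{-K}$. For $t=2^st_0$ with $s\ge0$, let $Y_t$ be a sum of $2^s$ vectors that are independent given $\nu$. Each equals $\omega x$ with probability $t_0\nu(\{x\})/3$, for every $x$ and every cube root of unity $\omega$. It equals $0$ with the remaining probability. For invariant functions $\phi=(\phi_i)$ vanishing at $0$, define
$$A_t\phi:=\Big(\frac1t\,\mathbb E\big[\phi_i(\langle a_i,Y_t\rangle)\mid\nu\big]\Big)_i,\qquad\text{so that}\qquad A_{t_0}\phi=\Big(\int\phi_i\,d\nu_i\Big)_i.$$

If $U$ is the square of a gauge and $U(0)=0$, then
$$\mathbb E\big[U(\langle a_i,Y_t\rangle)\mid\nu\big]\le2t\int U\,d\nu_i.\tag{3.2}$$
Indeed, fix the moduli $r_s$ of the summands of $\langle a_i,Y_t\rangle$, and let $\sigma^2=\sum_sr_s^2$. Average the inequality $U(z)\le U(\sigma)(1+|z|^2/\sigma^2)$ over the phases, and use $U(\sigma)\le\sum_sU(r_s)$.

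For each $i$, define
$$G(\rho):=\rho^2\int V(z/\rho)\,d\bar\nu_i=\int\min\big(|z|^2,\rho^{2-\theta}|z|^\theta\big)\,d\bar\nu_i.$$
Then $G$ is nondecreasing, $G(0+)=0$, and $G(\rho)/\rho^{2-\theta}$ is nonincreasing. For $l\in\mathbb Z$, let $\rho_l>0$ be the unique solution of $\rho_l^2=4^lG(\rho_l)$. These properties give $2\le\rho_{l+1}/\rho_l\le4^{1/\theta}$. Put
$$G_l:=G(\rho_l),\qquad\Lambda_l:=H(\rho_l)/\rho_l,\qquad\mu_l:=\Lambda_l^2G_l=4^{-l}H(\rho_l)^2.$$
A *stretch* is a maximal subinterval of $\{0,\dots,K-1\}$ on which $\lfloor\log_4G_l\rfloor$ is constant. On a stretch $S$ we have $\mu_l\le4\mu_{\min S}$, since $\Lambda_l$ is nonincreasing.

**Lemma 3.2.** *For each $i$, the sum of $\mu_{\min S}$ over all stretches $S$ is $O(1)$. In particular $\mu_l\lesssim1$ for $0\le l<K$.*

*Proof.* Along every second stretch, $G_{\min S}$ grows by factors of at least $4$. Since $H(\rho)/\rho$ is nonincreasing, the sum is at most a constant times
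$$\int_0^\infty\frac{H(\rho)^2}{\rho^2}\,dG(\rho)=(2-\theta)\int|z|^\theta\int_0^{|z|}\frac{H(\rho)^2}{\rho^{1+\theta}}\,d\rho\,d\bar\nu_i(z).$$
Now use $H(\rho)^2\lesssim(\rho/|z|)^{2\theta}H(z)^2$ for $\rho\le|z|$, and then (3.1). ∎

### 3.2 Smooth pieces

**Lemma 3.3.** *Fix $0\le l<K$ and $I\subseteq[m]$. For $i\in I$, let $\phi_i$ be smooth and invariant, with*
$$|\nabla^s\phi_i|\le\rho_{i,l}^{-s}H_i(\rho_{i,l})H_i\qquad(0\le s\le4).$$
*Put $\mathsf M=\sum_{i\in I}\mu_{i,l}$. Then for integers $0\le j\le K$,*
$$\mathsf w(A_{t_0}\phi-A_{4^{l-j}}\phi)\lesssim2^{-j/8}\sqrt{n\mathsf M},\qquad\mathsf w(A_{t_0}\phi)\lesssim\sqrt{n\mathsf M}.$$

*Proof.* Fix a rate $t\le4^l$ and put $D=\sqrt{4^l/t}$. Let $Y_t'$ be a copy of $Y_t$, independent of it given $\nu$. For each $i$, write $\rho=\rho_l$ and
$$\zeta=\langle a_i,Y_t\rangle/\rho,\qquad\zeta'=\langle a_i,Y_t'\rangle/\rho.$$
By (3.2), $\mathbb EV(\zeta)\le2/D^2$. So the variables $D\zeta$ and $D\zeta'$, over all $i\in I$, form a linear family of range $D$ in dimension $2n$. Define
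$$\Theta(\zeta,\zeta')=\frac13\sum_{\omega^3=1}\phi(\rho\zeta+\omega\rho\zeta')-\phi(\rho\zeta)-\phi(\rho\zeta').$$
Then $A_{2t}\phi-A_t\phi=\frac1{2t}\mathbb E[\Theta\mid\nu]$.

Let $e(\zeta)=H(\rho)H(\rho+\rho|\zeta|)$ and $\pi(\zeta)=\min(1,|\zeta|)$. Write $e,\pi$ and $e',\pi'$ for their values at $\zeta$ and $\zeta'$. The derivatives of $\Theta$ of orders $0$ to $4$ are $O(e+e')$. Further, $\Theta$ vanishes when either variable is $0$, and it is invariant in each variable separately. Invariance forces the gradient in a variable to vanish where that variable is $0$. Taylor's formula, applied in each variable of modulus at most $1$, gives
$$|\Theta|\lesssim(e+e')\pi^2\pi'^2,\qquad|\nabla\Theta|\lesssim(e+e')(\pi\pi'^2+\pi^2\pi').$$

Put $\eta=D^{-1/2}$. Moving $\zeta$ by at most $\delta s$, with $\delta\le\eta$, multiplies $e$ and $\pi+\eta$ by at most $1+s$. Also $\delta\le(\delta/\eta)(\pi+\eta)$. Hence both hypotheses of Lemma 2.4 hold with $\delta_0=D\eta=\sqrt D$ and
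$$M=C(e+e')(\pi+\eta)^2(\pi'+\eta)^2.$$

We have $e^2(\pi+\eta)^4\lesssim H(\rho)^2H(\rho\zeta)^2+H(\rho)^4/D^2$. By (3.1), (3.2) and $\mu_l\lesssim1$, for every value of $\nu$,
$$\mathbb E\big[e^2(\pi+\eta)^4\mid\nu\big]\lesssim tH(\rho)^2.\tag{3.3}$$
Also $\mathbb E(\pi'+\eta)^4\lesssim D^{-2}$. Conditional independence now gives
$$\mathbb EM^2\lesssim tH(\rho)^2/D^2=t^2\mu_l.$$
By Lemmas 1.3(a) and 2.4,
$$\mathsf w(A_{2t}\phi-A_t\phi)\lesssim D^{-1/8}\sqrt{n\mathsf M}.$$
Summing over dyadic $t$ from $t_0$ to $4^{l-j}/2$ proves the first claim.

For the second claim, it remains to bound $\mathsf w(A_t\phi)$ at $t=4^l$. Apply Lemma 2.4 to $\phi(\rho\zeta)$ with $D=\delta_0=1$ and $M=Ce$. By (3.3), again $\mathbb EM^2\lesssim t^2\mu_l$. ∎

### 3.3 Flat blocks

Let $b_q=2^{\sigma_q}$, where $\sigma_0=0$, $\sigma_1=100$ and $\sigma_{q+1}=\lfloor5\sigma_q/4\rfloor$ for $q\ge1$. A *block of order $q$* is an interval $[l,l+b_q)\subseteq[0,K)$ with $l\in b_q\mathbb Z$. It is *flat for $i$* if $q=0$, or if
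$$b_{q+1}\le K\qquad\text{and}\qquad G_{i,l+b_{q+1}}\le4G_{i,l}.$$
For each $i$, the maximal flat blocks partition $[0,K)$. Let $I_{q,l}$ be the set of $i$ for which $[l,l+b_q)$ is a maximal flat block, and put
$$\phi^{q,l}:=\big(f_i^{\rho_{i,l}}-f_i^{\rho_{i,l+b_q}}\big)_{i\in I_{q,l}},\qquad X_{q,l}:=A_{t_0}\phi^{q,l},$$
with zeros in the other coordinates. On a flat block, $\rho_{l+b_q}\lesssim2^{b_q}\rho_l$. So by Lemma 1.5 each piece $\phi$ vanishes on $|z|\le\rho_l$ and satisfies
$$|\phi|\lesssim2^{b_q}H(\rho_l)H,\qquad|\nabla^s\phi|\lesssim\rho_l^{-s}H(\rho_l)H\quad(1\le s\le4).\tag{3.4}$$

Fix $q$, and write $b=b_q$ and $B=b_{q+1}$. Define
$$p_{i,l}:=\Lambda_{i,l}^2\int|z|^2\,\mathbf 1\{2^{-b}\rho_{i,l}<|z|\le2^{3b}\rho_{i,l}\}\,d\bar\nu_i,$$
and put $\mathsf M_l:=\sum_{i\in I_{q,l}}\mu_{i,l}$ and $\mathsf Q_l:=\sum_{i\in I_{q,l}}p_{i,l}$. If $q\ge1$ and $i\in I_{q,l}$, then $2^B\rho_l\le\rho_{l+B}$ and flatness give
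$$G(2^B\rho_l)\le4G_l.\tag{3.5}$$
In particular $\mathsf Q_l\le4\mathsf M_l$ for $q\ge1$.

**Lemma 3.4.** *We have $\sum_l\mathsf M_l\lesssim m\,b_{q+2}/b_q$. If $q\ge1$, then $\sum_l\mathsf Q_l\lesssim m$.*

*Proof.* Fix $i$ and a stretch $S$, and consider the $l\in S$ with $i\in I_{q,l}$. Each such $l$ is within $b_{q+2}$ of an end of $S$. This is trivial if $b_{q+2}>K$. Otherwise it holds because the block of order $q+1$ containing $l$ is not flat. So there are $O(b_{q+2}/b_q)$ such $l$, and each has $\mu_l\le4\mu_{\min S}$.

The annuli defining the corresponding $p_l$ have bounded overlap, since $\rho_{l+b}\ge2^b\rho_l$. By (3.5) for the largest such $l$, the integral of $|z|^2$ over their union is at most $16G_{\min S}$. Hence these $p_l$ sum to $O(\mu_{\min S})$. Now sum over $S$ by Lemma 3.2, and then over $i$. ∎

**Lemma 3.5.** *For $q\ge1$,*
$$\sum_l\mathsf w(X_{q,l})\lesssim\sqrt{mnK}\,\Big(\frac{\sqrt{b_{q+2}}}{b_q}+\frac1{\sqrt{\log(b_{q+1}/b_q)}}\Big).$$

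*Proof.* We may assume $B\le K$. Let $\mathcal J=b\mathbb Z\cap[8b,B/4]$. For each $d\in b\mathbb Z\cap[-K,K)$, put $t=4^d$ and form the single linear family
$$y_{i,l}=2^j\langle a_i,Y_t\rangle/\rho_{i,l},\qquad j\in\mathcal J,\quad l=d+j\in[0,K),\quad i\in I_{q,l}.$$
It has range $2^B$, because (3.2) and (3.5) give
$$\mathbb EV(y_{i,l}/2^B)\le2t\,G(2^{B-j}\rho_l)\,4^{j-B}\rho_l^{-2}\le8\cdot4^{-B}.$$
For $j\in\mathcal J$ we have $J=j+2b\le B/2\le4^b$, so Theorem 2.2 applies. Write $\Gamma_{l,j}$ for its quantity $\Gamma$, taken in the family with $d=l-j$. For fixed $d$, the intervals $[j-3,J]$ have bounded overlap. Therefore
$$\sum_l\sum_{j\in\mathcal J}\Gamma_{l,j}\lesssim K/b.\tag{3.6}$$

**One block at one rate.** Fix $l$ and $j\in\mathcal J$, and let $t=4^{l-j}$. By (3.4), Lemma 3.3 and $j\ge8b$,
$$\mathsf w(X_{q,l}-A_t\phi^{q,l})\lesssim2^b2^{-j/8}\sqrt{n\mathsf M_l}\le\sqrt{n\mathsf M_l}.$$
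For $i\in I_{q,l}$, write $y=y_{i,l}$, $\rho=\rho_l$ and $\Theta(y)=\phi(2^{-j}\rho y)/t$. Assign the zero function and the zero gauge to the other members of the family. Then $A_t\phi^{q,l}=\mathbb E[\Theta(y)\mid\nu]$. By (3.4), the hypotheses of Theorem 2.2 hold with the gauge
$$e(r)=C\,2^{-j}t^{-1}H(\rho)\min\big\{H(2^{-j}\rho r),\,2^{-j}rH(\rho)\big\}.$$
Here $e(1)=C\mu_l$, and $\mathbb Ee(y)^2\lesssim\mu_l$ by (3.1) and (3.2). Thus $\mathsf E\lesssim\mathsf M_l$.

To bound $\mathsf P$, call a summand of $\langle a_i,Y_t\rangle$ *small* if its modulus is at most $2^{-b}\rho$, *large* if its modulus exceeds $2^{3b}\rho$, and *medium* otherwise. Let $y^{\rm s}$ and $y^{\rm m}$ be the contributions of the small and medium summands to $y$. Then
$$\mathbb E|y|^2\mathbf 1\{2^{j-4}\le|y|\le2^{J+6}\}\lesssim4^J\,\mathbb P(\text{some summand is large})+\mathbb E|y^{\rm m}|^2+4^{-j}\mathbb E|y^{\rm s}|^4.$$
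We estimate the three terms in turn.

- By (3.5), the probability is at most $tG(2^{3b}\rho)/(2^{3b}\rho)^2\lesssim4^{-j-3b}$. So the first term is $O(4^{-b})$.
- The second term equals $p_l/\mu_l$.
- Put $v=G_l^{-1}\int_{|z|\le2^{-b}\rho}|z|^2\,d\nu_i$. Then $\mathbb Ev\le1$. Also $v\lesssim1/\mu_l$ always, by (3.1) and because $|z|\le H(z)/\Lambda_l$ for $|z|\le\rho$. Expanding the fourth power gives $\mathbb E|y^{\rm s}|^4\lesssim\mathbb Ev^2+4^{j-b}\mathbb Ev$. So the third term is $O(4^{-b}/\mu_l)$.

Multiply by $\mu_l^2$, use $\mu_l\lesssim1$, and sum over $i$. This gives $\mathsf P\lesssim4^{-b}\mathsf M_l+\mathsf Q_l$. Since $j\le4^b$ and $\mathsf Q_l\le4\mathsf M_l$, we conclude that
$$\mathsf w(X_{q,l})\lesssim\sqrt{n\mathsf M_l}+\sqrt{n\,j\Gamma_{l,j}\,\mathsf Q_l}\qquad\text{for every }j\in\mathcal J.$$

**Choosing the rate.** Let $\Gamma_l^*=\min_{j\in\mathcal J}j\Gamma_{l,j}$. Then
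$$\sum_{j\in\mathcal J}\Gamma_{l,j}\ge\Gamma_l^*\sum_{j\in\mathcal J}\frac1j\gtrsim\Gamma_l^*\,\frac{\log(B/b)}b.$$
By (3.6), $\sum_l\Gamma_l^*\lesssim K/\log(B/b)$. There are $K/b$ values of $l$, so Cauchy–Schwarz yields
$$\sum_l\mathsf w(X_{q,l})\lesssim\Big(\frac{nK}b\sum_l\mathsf M_l\Big)^{1/2}+\Big(\frac{nK}{\log(B/b)}\sum_l\mathsf Q_l\Big)^{1/2}.$$
Lemma 3.4 finishes the proof. ∎

*Proof of Theorem 3.1.* Telescoping over the maximal flat blocks gives
$$\Big(\int f_i\,d\nu_i\Big)_i=\Big(\int(f_i-f_i^{\rho_{i,0}})\,d\nu_i\Big)_i+\Big(\int f_i^{\rho_{i,K}}\,d\nu_i\Big)_i+\sum_{q,l}X_{q,l}.$$
Each entry of the first vector is $O(H(\rho_0)\int H\,d\nu_i)=O(m^{-1/2})$. This uses $H(\rho_0)^2=\mu_0\lesssim1$, (3.1) and $\alpha=1/m$.

Each entry of the second vector lies in $[0,C]$. Its mean is at most
$$C\beta\,\bar\nu_i(|z|\ge\rho_K)\le C\beta4^{-K}\le C/m.$$
So both vectors have second moment $O(1)$, and hence $\mathsf w\lesssim\sqrt m$ by Lemma 1.3(a).

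For $q=0$, (3.4) and Lemmas 3.3 and 3.4 give
$$\sum_l\mathsf w(X_{0,l})\lesssim\sum_l\sqrt{n\mathsf M_l}\lesssim\sqrt{mnK}.$$
For $q\ge1$ we have $\sqrt{b_{q+2}}/b_q\le2^{-7\sigma_q/32}$ and $\log_2(b_{q+1}/b_q)\ge\sigma_q/5$. Since $\sigma_q$ grows geometrically, the bounds of Lemma 3.5 sum to $O(\sqrt{mnK})$. ∎

### 3.4 Sparsification analysis

Let $\Omega=\{x:s_{\min}\le F(x)\le s_{\max}\}$ and $F_w(x)=\sum_iw_if_i(\langle a_i,x\rangle)$.

**Lemma 3.6.** *Suppose that $w\ge0$ has $m$ nonzero entries and that $F_w\le2F$ on $\Omega$. Then some $w'\ge0$ with at most $3m/4$ nonzero entries satisfies*
$$|F_{w'}-F_w|\lesssim\eta F\ \text{ on }\Omega,\qquad\text{where }\eta=\sqrt{\frac{n\log(2m\kappa)}m}.$$

*Proof.* Index the support of $w$ by $[m]$. Let $P$ be the convex hull of $0$ and the vectors
$$\big(m\,w_if_i(\langle a_i,x\rangle)/F(x)\big)_{i\le m},\qquad x\in\Omega.$$
Every $t\in P$ is nonnegative and has $\|t\|_1\le2m$. It has the form $t_i=\int w_if_i(\langle a_i,x\rangle)\,d\nu$ for a finitely supported measure $\nu$ on $\Omega$ of mass at most $m/s_{\min}$. Also $t\le u$ for some vector $u$ of positive integers with $\sum_iu_i\le3m$. There are at most $8^m$ such vectors $u$, and each has $\prod_iu_i\le3^m$.

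Fix $u$. Apply Theorem 3.1 to the losses $w_if_i/u_i$, with $\alpha=m/s_{\min}$ and $\beta=2s_{\max}$. It shows that the set
$$\{(t_i/u_i)_i:t\in P,\ t\le u\}$$
has Gaussian width $O(\eta m)$. By Sudakov's inequality, this set is covered by $C^m$ balls of radius $\eta\sqrt m$. Each such ball is covered by $C^m$ cubes of side $\eta$. Undoing the division by $u$ turns each cube into at most $3^m$ cubes. Taking the union over $u$, we cover $P$ by $e^{O(m)}$ cubes of side $\eta$.

Let $Q$ be the closure of $P-P+\eta mB_1^m$. Since $[-\eta,\eta]^m\subseteq\eta mB_1^m$, we have
$$\operatorname{vol}(Q)\le e^{O(m)}\operatorname{vol}(\eta mB_1^m).$$
By the Bourgain–Milman inequality, $\mathcal K=\eta mQ^\circ$ has volume $e^{-O(m)}$. It lies in $[-1,1]^m$, and each $\xi\in\mathcal K$ satisfies
$$\Big|\sum_i\xi_iw_if_i(\langle a_i,x\rangle)\Big|\le\eta F(x)\qquad(x\in\Omega).$$
Take $\xi\in C_0\mathcal K\cap[-1,1]^m$ from Theorem 1.4. After negating it if necessary, at least $m/4$ of its coordinates equal $-1$. Put $w_i'=(1+\xi_i)w_i$. ∎

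*Proof of Theorem 1.1.* Let $m_*=C_1n\varepsilon^{-2}\log(n\kappa/\varepsilon)$. Start from $w=(1,\dots,1)$ and apply Lemma 3.6 while the support is larger than $m_*$. The support sizes decrease geometrically. So after any number of steps, the accumulated error relative to $F$ is at most
$$C\sum_{s\ge0}\Big(\frac{n\,(s+\log(2m_*\kappa))}{(4/3)^s\,m_*}\Big)^{1/2}\lesssim\Big(\frac{n\log(2m_*\kappa)}{m_*}\Big)^{1/2}.$$
For $C_1$ large in terms of $L,c,\theta$, the error is at most $\varepsilon$. This also maintains the hypothesis $F_w\le2F$ at every step. ∎

## 4 A lower bound for weighted Huber losses

The construction places one copy of a dense graph at each scale. That a dense graph needs $\Omega(\varepsilon^{-2})$ edges per vertex in a cut sparsifier is known [AKW14]. Here consecutive scales differ by only a constant factor, so we must also show that terms at one scale cannot compensate for terms deleted at another.

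*Proof of Theorem 1.2.* Put
$$k=\lfloor(24\varepsilon)^{-2}\rfloor,\qquad N=\Big\lfloor\frac{n-1}{2k}\Big\rfloor,\qquad K=1+\lfloor\log_{1000}(N\kappa)\rfloor.$$
Then $k\asymp\varepsilon^{-2}$, $N\asymp n/k$ and $N\ge\varepsilon^2n$. For $0\le l<K$ let $r_l=100^{-l}r_0$, where $r_0$ is defined by $\frac43k^2r_0^{3/2}=s_{\max}$. Set
$$\varphi_j(z)=2r_j^{3/2}\operatorname{hub}(z/r_j),\qquad M_{lj}=\varphi_j(r_l)/r_l^{3/2}.$$
We have $M_{ll}=1$, $M_{lj}=10^{-(l-j)}$ for $l>j$, and $M_{lj}\le2\cdot10^{-(j-l)}$ for $l<j$. So the off-diagonal entries of each row and each column sum to at most $\frac13$.

Take $N$ disjoint copies of the complete bipartite graph with $k$ vertices on each side. Identify their vertices with coordinates of $\mathbb R^n$, and let $x_0$ be one further coordinate. Define
$$F(x)=\operatorname{hub}(x_0)+\sum_{j=0}^{K-1}\ \sum_{\text{edges }uv}\varphi_j(x_u-x_v).$$
Let $w$ be an $\varepsilon$-sparsifier on $[s_{\min},s_{\max}]$. Testing a vector supported on $x_0$ shows that the first weight is within $\varepsilon$ of $1$. We can also use $x_0$ to raise $F$ to $s_{\min}$ when necessary. Hence
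$$|F_w(x)-F(x)|\le2\varepsilon\max(F(x),s_{\min})\qquad\text{if }x_0=0\text{ and }F(x)\le s_{\max}.\tag{4.1}$$

Fix $l$. For each edge $e$, put $\delta_{l,e}=\sum_jM_{lj}(w_{j,e}-1)$. If $x=r_l\mathbf 1_U$ for a set of vertices $U$, then
$$F_w(x)-F(x)=r_l^{3/2}\sum_{e\in\partial U}\delta_{l,e}.$$

Consider one copy of the graph. Choose signs $\sigma_u$ on one side at random, and choose signs $\tau_v$ on the other side optimally. By Khintchine's inequality and Cauchy–Schwarz, some choice satisfies
$$\sum_{uv}\delta_{l,uv}\,\sigma_u\tau_v\ge\frac1{\sqrt{2k}}\sum_{uv}|\delta_{l,uv}|.$$
The left side is the difference of the $\delta_l$-weights of two cuts, namely those defined by $(\sigma,-\tau)$ and by $(\sigma,\tau)$.

Use these two cuts in each of the $N_l=\min(N,1000^l)$ copies on which $\delta_l$ has the largest $\ell_1$ norm. This gives two vectors of the form $r_l\mathbf 1_U$. At both of them,
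$$F\le\tfrac43N_lk^2r_l^{3/2}=N_l1000^{-l}s_{\max},$$
and the right side lies in $[s_{\min},s_{\max}]$ by the choice of $K$. Applying (4.1) to both vectors gives
$$\frac{N_l}N\cdot\frac{\|\delta_l\|_1}{\sqrt{2k}}\le\frac{16}3\varepsilon N_lk^2,\qquad\text{so}\qquad\|\delta_l\|_1\le8\varepsilon\sqrt k\,Nk^2\le\frac{Nk^2}3.$$

Finally, the bound on the column sums of $M$ yields
$$\frac23\sum_{j,e}|w_{j,e}-1|\le\sum_l\|\delta_l\|_1\le\frac{KNk^2}3.$$
So at least half of the $KNk^2$ weights $w_{j,e}$ are nonzero. Since $KNk^2\gtrsim n\varepsilon^{-2}\log(2\varepsilon^2n\kappa)$, the theorem follows. ∎
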